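# Global Convergence of Gaussian Online Bayesian Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Assumed density filtering, streaming variational Bayes and their relatives store one Gaussian, update it with each observation, and reuse it as the next prior. Opper argued in the 1990s that such a filter is asymptotically as accurate as exact Bayesian inference, provided that it converges. We prove convergence of the unmodified filters, from any Gaussian prior, for every identifiable, well-specified model with a concave and uniformly Lipschitz log-likelihood. If the Fisher information is nonsingular, the filter is efficient, merges with the exact posterior in total variation, and has regret $(d/2+o_P(1))\log T$. We also treat misspecified losses with a smooth population risk, probit regression, and the untruncated extended Kalman filter for logistic regression. A counterexample shows that smoothness of the population risk cannot be dropped.

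## 1. Introduction

Bayes' rule processes a data stream one observation at a time, but the exact posterior is usually too complex to store. A standard remedy replaces it with a Gaussian after every observation. Moment matching gives *assumed density filtering* (ADF) [1, 2], which underlies deployed systems for skill rating and click prediction [3, 4]. Other projections give streaming variational Bayes [5, 6], the online natural-gradient update [7], and the extended Kalman filter (EKF).

These methods never revisit an observation, so early approximation errors stay in the prior. Their step size is their own covariance, which depends on the past iterates. If it shrinks too fast, the mean may freeze at a wrong value. If it shrinks too slowly in some direction, the usual square-summability condition of stochastic approximation fails. Opper [1, 2] derived the asymptotic efficiency of ADF assuming that the iterates approach the right fixed point. To our knowledge, it has remained open whether they do so for log-concave likelihoods.

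**Related works.** The closest rigorous results alter the algorithm or the regime. For logistic regression, Bercu, Godichon and Portier [8] proved efficiency after truncating the curvature weights from below. De Vilmarest and Wintenberger [9] gave finite-time bounds for the EKF once it is localized, and used such a truncation to prove localization in the logistic case. Lee, Choi and Chae [10] proved an online Bernstein–von Mises theorem for mini-batches larger than a dimension-dependent threshold. Regret bounds for approximate online posteriors are studied in [11, 12]. Dehaene and Barthelmé [13] showed that expectation propagation, the multi-pass relative of ADF, has asymptotically exact fixed points but may diverge from a poor start.

**Our contributions.** **First**, we construct a supermartingale for these filters under arbitrary convex Lipschitz losses, and deduce global convergence when the population risk is smooth. Such smoothness is automatic in well-specified models. No truncation, projection, warm start or batching is used. **Additionally**, we prove efficiency, a Bernstein–von Mises theorem, and the exact leading term of the regret. **Finally**, we treat logistic and probit regression, and construct a nonsmooth convex risk on which the filters collapse to a wrong point.

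## 2. Problem Setting

Let $Z_1,Z_2,\dots$ be IID, and let $\ell(\theta,z)$ be jointly measurable and convex in $\theta\in\mathbb R^d$. Terms that do not depend on $\theta$ play no role, so we normalize $\ell(0,z)=0$. For $t\ge0$ write $\ell_t=\ell(\cdot,Z_{t+1})$, and let $\mathbb E_t$ denote expectation given $Z_1,\dots,Z_t$. Fix any prior $q_0=\mathcal N(m_0,\Sigma_0)$ with $\Sigma_0\succ0$. The *population risk* and the *exact posterior* are
$$L(\theta)=\mathbb E\,\ell(\theta,Z),\qquad \pi_T\propto q_0\exp\Big(-\sum_{t<T}\ell_t\Big).$$

We write $F^\Sigma(\theta)=\mathbb E F(\theta+\Sigma^{1/2}\xi)$, with $\xi\sim\mathcal N(0,I)$, for the Gaussian smoothing of a function $F$. A filter maps $q=\mathcal N(m,\Sigma)$ and a loss $\ell$ to $q'=\mathcal N(m',\Sigma')$. With $P=\Sigma^{-1}$, we consider four rules.

- **ADF:** $q'$ has the mean and covariance of the density proportional to $qe^{-\ell}$.
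- **VB:** $q'$ minimizes $\mathbb E_{q'}\ell+D_{KL}(q'\|q)$ over Gaussians. The objective is strictly convex in $(m',\Sigma'^{1/2})$ and has compact sublevel sets. Its minimizer satisfies $m'=m-\Sigma\nabla\ell^{\Sigma'}(m')$ and $P'=P+\nabla^2\ell^{\Sigma'}(m')$.
- **NG:** $P'=P+\nabla^2\ell^\Sigma(m)$ and $m'=m-\Sigma'\nabla\ell^\Sigma(m)$.
- **EKF:** $P'=P+\nabla^2\ell(m)$ and $m'=m-\Sigma'\nabla\ell(m)$.

Each rule commutes with invertible affine changes of $\theta$. Applying one rule to $\ell_0,\ell_1,\dots$ produces $q_t=\mathcal N(m_t,\Sigma_t)$, with precision $P_t$. We use the following assumptions.

**(A1)** Every $\ell(\cdot,z)$ is convex and $G$-Lipschitz. The set of minimizers of $L$ is nonempty and bounded, which means that $L$ is coercive. For the EKF only, we also require $\ell(\cdot,z)\in C^2$ and
$$\nabla^2\ell(\theta',z)\preceq e^{G|\theta'-\theta|}\,\nabla^2\ell(\theta,z).\tag{1}$$

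**(A2)** $L$ has a locally Lipschitz gradient, and $\|\nabla^2L(\theta)\|\le\beta e^{\beta|\theta|}$ almost everywhere, for some $\beta$.

**(A3)** For a minimizer $\theta^*$, we have $\nabla^2L(\theta)\to H\succ0$ as $\theta\to\theta^*$ outside a null set.

Assumptions (A2) and (A3) concern only the population risk, so individual losses may have kinks. Throughout, $c,C>0$ are deterministic constants that do not depend on $t$. Constants in almost-sure $O(\cdot)$ statements may depend on the sample path.

## 3. Main theorem

**Theorem 1 (Global convergence).** *Assume (A1). For each of the four rules there are $s,K>0$, depending only on $d$, $G$ and $\|\Sigma_0\|$, such that*
$$W_t=L^{s\Sigma_t}(m_t)+K\operatorname{tr}\Sigma_t^{1/2}$$
*is a supermartingale. Almost surely, $(m_t)$ is bounded and $\Sigma_t\to0$. If (A2) also holds, then $L(m_t)\to\min L$ almost surely.*

The proof rests on a description of one update in standardized coordinates. We use two known facts about a smooth probability density $\nu=e^{-U}$ with $\nabla^2U\succeq I$.

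**(F1)** $\mathbb E_\nu|h-\mathbb E_\nu h|\le C\,\mathbb E_\nu|\nabla h|$ for Lipschitz $h$. This follows from the isoperimetric inequality of [14].

**(F2)** Let $\mathcal L=\Delta-\nabla U\cdot\nabla$. The functions $\mathcal L\eta$ with $\eta\in C_c^\infty$ are dense among the mean-zero functions in $L^2(\nu)$, and $\mathbb E_\nu(\mathcal L\eta)^2=\mathbb E_\nu[\|\nabla^2\eta\|_F^2+\nabla\eta^\top\nabla^2U\,\nabla\eta]$ [15].

**Lemma 1 (One update).** *Let $f$ be convex and $b$-Lipschitz, with $b\le b_0$. For the EKF, assume also (1) for $f$, with $b$ in place of $G$. Let $\mathcal N(-g,I-D)$ be the update of $\mathcal N(0,I)$ by $f$, and put $B=\nabla^2f^{2I}(0)$. There are $s,c,C>0$, depending only on $d$ and $b_0$, such that:*

*(a) $|g|\le b$ and $0\preceq D\preceq(1-c)I$;*

*(b) $c\,\nabla^2f^{sI}(x)\preceq D\preceq CB$ whenever $|x|\le b_0$;*

*(c) $|g-\nabla f^{sI}(0)|\le C\operatorname{tr}D$;*

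*(d) $|g-\nabla f^{I}(0)|+\|D-\nabla^2f^{I}(0)\|\le Cb\operatorname{tr}B$.*

*Proof.* For ADF, VB and NG we may assume that $f$ is smooth with bounded Hessian. Indeed, $f^{\varepsilon I}\to f$ uniformly, and all quantities in the lemma pass to the limit. For VB this uses uniqueness of the minimizer and compactness of the sublevel sets.

Gaussian integration by parts gives, for unit vectors $v$,
$$v^\top Bv=2^{-1/2}\,\mathbb E[\partial_vf(\sqrt2\xi)\,v\cdot\xi]\le\sup|\partial_vf|\le b.\tag{2}$$

Let $\varphi_{x,r}$ be the density of $\mathcal N(x,rI)$. Define a probability measure $\nu$ as follows: $\nu\propto\varphi_{0,1}e^{-f}$ for ADF, $\nu=q'$ for VB, $\nu=\varphi_{0,1}$ for NG, and $\nu=\delta_0$ for the EKF. Put $a=\mathbb E_\nu\nabla f$ and $A=\mathbb E_\nu\nabla^2f$.

For ADF, differentiating $x\mapsto-\log\mathbb Ee^{-f(x+\xi)}$ twice at $0$ gives
$$g=a,\qquad D=A-\operatorname{Cov}_\nu(\nabla f).$$
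For the other rules, $D=A(I+A)^{-1}$, and $g$ equals $a$ or $(I-D)a$.

*Step 1: comparison with Gaussians.* For ADF, VB and NG, a suitable $s\le1/2$ gives
$$c\,\varphi_{x,s}\le\nu\le C\varphi_{0,2}\quad(|x|\le b_0),\qquad|\nu-\varphi_{0,1}|\le Cb\,\varphi_{0,2}.\tag{3}$$
For ADF and NG, this follows from $|\log(\nu/\varphi_{0,1})(\xi)|\le b(|\xi|+C)$.

For VB, $\nu=\mathcal N(-a,(I+A)^{-1})$ with $|a|\le b$. Integration by parts along an eigenvector of $A$ shows that its eigenvalue obeys $0\le\lambda\le b\sqrt{1+\lambda}$. Hence $\|A\|\le Cb$. Taking $s$ to be half of the resulting uniform lower bound on the covariance gives the first part of (3). The second part follows by differentiating the Gaussian density along the segment from $(0,I)$ to $(-a,I+A)$ in mean and precision.

Integrating $\nabla^2f\succeq0$ against (3) yields
$$c\,\nabla^2f^{sI}(x)\preceq A\preceq CB\qquad(|x|\le b_0).\tag{4}$$
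For the EKF, take $s=1/2$. Then (4) follows from $e^{-b|\xi|}A\preceq\nabla^2f(\xi)\preceq e^{b|\xi|}A$.

*Step 2: the covariance registers the curvature.* We claim that
$$(1+Cb)^{-1}A\preceq D\preceq A.\tag{5}$$
Since $\|A\|\le Cb$, only the lower bound for ADF needs proof. In this step $\xi\sim\nu$. For smooth $u$ with $u$ and $\nabla u$ bounded, integration by parts gives
$$\begin{aligned}\mathbb E[u^2\Delta f]&=\mathbb E\big[u^2\,\nabla f\cdot(\xi+\nabla f)-2u\,\nabla u\cdot\nabla f\big]\\&\le b\,\mathbb E\big[(|\xi|+b+1)u^2+|\nabla u|^2\big].\end{aligned}$$
The field $X=\xi/\sqrt{1+|\xi|^2}$ satisfies $|X|\le1$, $\operatorname{div}X\le d$ and $X\cdot\xi\ge|\xi|-1$. The identity $\mathbb E[u^2X\cdot(\xi+\nabla f)]=\mathbb E\operatorname{div}(u^2X)$ therefore gives
$$\mathbb E[|\xi|u^2]\le\mathbb E[(d+b+2)u^2+|\nabla u|^2].$$
We combine these bounds, sum over coordinates, and use $\nabla^2f\preceq(\Delta f)I$. For vector fields $u$ of the same regularity, this gives
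$$\mathbb E[u^\top\nabla^2f\,u]\le Cb\,\mathbb E[|u|^2+\|\nabla u\|_F^2].\tag{6}$$

Fix a unit vector $v$. By (F2),
$$\operatorname{Var}(v\cdot\xi)=\sup_{\eta\in C_c^\infty}\big\{2\,\mathbb E[v\cdot\nabla\eta]-\mathbb E(\mathcal L\eta)^2\big\}.$$
Since $v^\top Dv=1-\operatorname{Var}(v\cdot\xi)$, we obtain
$$v^\top Dv=\inf_{w=\nabla\eta}\mathbb E\big[|w-v|^2+\|\nabla w\|_F^2+w^\top\nabla^2f\,w\big].$$
For each such $w$, the triangle inequality and (6) with $u=w-v$ give
$$\sqrt{v^\top Av}\le\sqrt{\mathbb E[w^\top\nabla^2f\,w]}+\sqrt{Cb\,\mathbb E[|w-v|^2+\|\nabla w\|_F^2]}.$$
Applying Cauchy–Schwarz and taking the infimum proves (5).

Now (4) and (5) give (b), and they imply $D\succeq0$ and $|g|\le b$. The bound $I-D\succeq cI$ follows from $\nu\ge c\varphi_{0,s}$ for ADF, and from $\|A\|\le C$ for the other rules. This proves (a).

*Step 3: the remaining estimates.* We have $|g-a|\le b\|A\|$ and $\|D-A\|\le Cb\|A\|$. It therefore suffices to prove (c) and (d) with $(a,A)$ in place of $(g,D)$.

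For ADF, VB and NG, (3) and (F1) give
$$|a-\nabla f^{sI}(0)|\le C\,\mathbb E_\nu|\nabla f-a|\le C\operatorname{tr}A.$$
The second part of (3) gives $\|A-\nabla^2f^I(0)\|\le Cb\operatorname{tr}B$. Together with (F1), rescaled to $\varphi_{0,2}$, it also gives
$$|a-\nabla f^I(0)|=\Big|\int\big(\nabla f-\nabla f^{2I}(0)\big)(\nu-\varphi_{0,1})\Big|\le Cb\operatorname{tr}B.$$
For the EKF, we have $\|\nabla^2f(\xi)-A\|\le b|\xi|e^{b|\xi|}\|A\|$, and hence $|\nabla f(\xi)-a-A\xi|\le b|\xi|^2e^{b|\xi|}\|A\|$. Averaging these inequalities over centered Gaussians proves both claims. ∎

*Proof of Theorem 1.* Fix $t$ and omit it from the notation. Apply Lemma 1 to $f(x)=\ell_t(m+\Sigma^{1/2}x)$, so that
$$m'=m-\Sigma^{1/2}g,\qquad\Sigma'=\Sigma^{1/2}(I-D)\Sigma^{1/2}\preceq\Sigma.$$
By induction, $b=G\|\Sigma\|^{1/2}\le b_0:=G\|\Sigma_0\|^{1/2}$. Put $\bar D=\mathbb E_tD$ and $\kappa_t=\operatorname{tr}(\Sigma^{1/2}\bar D)$. Concavity of $\Sigma\mapsto\operatorname{tr}\Sigma^{1/2}$ gives
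$$\mathbb E_t\operatorname{tr}\Sigma'^{1/2}\le\operatorname{tr}\Sigma^{1/2}-\kappa_t/2.\tag{7}$$

We bound every error term by a multiple of $\kappa_t$. Work in an eigenbasis of $\Sigma$, with eigenvalues $\sigma_i^2$. By (b) and (2), $D_{ii}\le CG\sigma_i$. Thus
$$(\operatorname{tr}D)^2\le d\sum_iD_{ii}^2\le C\operatorname{tr}(\Sigma^{1/2}D).$$
By (c), we can therefore write
$$g=\Sigma^{1/2}\nabla\ell_t^{s\Sigma}(m)+\epsilon,\qquad\mathbb E_t|\epsilon|^2\le C\kappa_t.\tag{8}$$

Let $F_t(x)=L^{s\Sigma}(m+\Sigma^{1/2}x)=\mathbb E_tf^{sI}(x)$. By (b), $\nabla^2F_t(x)\preceq C\bar D$ for $|x|\le b_0$. Since $\Sigma'\preceq\Sigma$, Jensen's inequality and Taylor's theorem give
$$L^{s\Sigma'}(m')\le F_t(-g)\le F_t(0)-\nabla F_t(0)\cdot g+Cg^\top\bar Dg.$$
From (8) and $\bar D\preceq I$,
$$-\nabla F_t(0)\cdot\mathbb E_tg\le-\tfrac12|\nabla F_t(0)|^2+C\kappa_t,$$
$$\mathbb E_t[g^\top\bar Dg]\le2G^2\operatorname{tr}(\Sigma\bar D)+2\,\mathbb E_t|\epsilon|^2\le C\kappa_t.$$
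Adding a sufficiently large multiple $K$ of (7), we obtain
$$\mathbb E_tW_{t+1}\le W_t-\tfrac12\big|\Sigma_t^{1/2}\nabla L^{s\Sigma_t}(m_t)\big|^2-\kappa_t.\tag{9}$$
Moreover, $W_t\ge L(m_t)\ge\min L$. Hence, almost surely, $W_t$ converges and both subtracted terms are summable. By coercivity, $(m_t)$ is bounded.

*The covariance vanishes.* The matrices $\Sigma_t$ decrease to a limit $\Sigma_\infty$. Suppose that $v$ is an eigenvector of $\Sigma_\infty$ with a positive eigenvalue, and let $\bar m$ be a cluster point of $(m_t)$. The matrix
$$\nabla^2F_t(0)=s^{-1}\,\mathbb E_\xi\big[L(m_t+\sqrt s\,\Sigma_t^{1/2}\xi)(\xi\xi^\top-I)\big]$$
is continuous in $(m_t,\Sigma_t)$, and $\operatorname{tr}(\Sigma_t^{1/2}\nabla^2F_t(0))\le C\kappa_t\to0$. So the convex function $J(x)=L(\bar m+\Sigma_\infty^{1/2}x)$ satisfies $\partial_v^2J^{sI}(0)=0$. This number is the integral of a positive density against the nonnegative measure $\partial_v^2J$, which must therefore vanish. Then $L$ is affine on $\bar m+\mathbb Rv$, contradicting coercivity. Thus $\Sigma_\infty=0$.

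*The mean does not freeze.* Assume (A2), and set
$$Q_t=P_{t+1}-P_t=P_t^{1/2}D(I-D)^{-1}P_t^{1/2}.$$
By (a) and (b),
$$c\,\nabla^2\ell_t^{s\Sigma_t}(m_t)\preceq Q_t\preceq C\,\nabla^2\ell_t^{2\Sigma_t}(m_t).\tag{10}$$
Integration by parts gives $\|Q_t\|\le C\|P_t\|^{1/2}$, and (A2) gives $\mathbb E_t\operatorname{tr}Q_t\le Ce^{\beta|m_t|}$.

Let $\tau$ be the first time at which $|m_t|>R$. Then $\mathbb E\operatorname{tr}P_{t\wedge\tau}\le C_R(t+1)$, and consequently
$$\mathbb E[\|Q_t\|^2\mathbf 1_{t<\tau}]\le C_R\,\mathbb E\|P_{t\wedge\tau}\|^{1/2}\le C_R'\sqrt{t+1}.$$
The martingale with increments $(Q_t-\mathbb E_tQ_t)\mathbf 1_{t<\tau}/(t+1)$ is thus bounded in $L^2$. Almost surely, $\tau=\infty$ for some integer $R$. Kronecker's lemma yields
$$P_T=\sum_{t<T}\mathbb E_tQ_t+o(T)\qquad\text{a.s.}\tag{11}$$

In particular, $\|P_t\|=O(t)$. Summability in (9) then forces $\nabla L^{s\Sigma_t}(m_t)\to0$ along a subsequence. Along it, convexity and boundedness of $(m_t)$ give
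$$L^{s\Sigma_t}(m_t)\le L^{s\Sigma_t}(\theta^*)+o(1)\to\min L$$
for any minimizer $\theta^*$. Hence $\lim W_t=\min L$, and so $L(m_t)\to\min L$. ∎

The potential $W_t$ consists of a **risk term** and a **width term**. Gradient noise raises the first only where the risk is curved, and the same curvature lowers the second. This is why the proof needs no lower bound on the growth of the precision, which is what truncation supplies in [8, 9].

**Corollary 1 (Well-specified models).** *Let $Z=(X,Y)$ with $Y\mid X\sim p_{\theta^*}(\cdot\mid X)$. Suppose that the loss $-\log p_\theta(y\mid x)$ is convex and $G$-Lipschitz in $\theta$. Then (A2) holds. If $\theta^*$ is identifiable, then $m_t\to\theta^*$ almost surely for ADF, VB and NG. If the Fisher information $\mathcal I(\theta^*)$ is nonsingular, then (A1) and (A3) hold for these rules, with $H=\mathcal I(\theta^*)$.*

*Proof.* Let $\mathbb E_\theta$ denote expectation when $Y\mid X\sim p_\theta$. Its density relative to the true law lies between $e^{-G|\theta-\theta^*|}$ and $e^{G|\theta-\theta^*|}$.

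For $G|h|\le1$, put $a_\pm=\ell(\theta\pm h,Z)-\ell(\theta,Z)$. Since $\mathbb E_\theta e^{-a_\pm}=1$,
$$\mathbb E_\theta a_\pm=\mathbb E_\theta[e^{-a_\pm}-1+a_\pm]\le G^2|h|^2.\tag{12}$$
Convexity gives $a_++a_-\ge0$, so we may change measure to obtain
$$0\le L(\theta+h)+L(\theta-h)-2L(\theta)\le2G^2e^{G|\theta-\theta^*|}|h|^2.$$
By mollification, this bound on second differences implies (A2). Also, $L(\theta)-L(\theta^*)$ is an expected KL divergence. Identifiability therefore makes $\theta^*$ the only minimizer, and Theorem 1 applies.

Since $L$ is differentiable, the nonnegative jumps of the partial derivatives of $\ell(\cdot,Z)$ at any fixed $\theta$ have mean zero. So $\ell(\cdot,Z)$ is almost surely differentiable there, and $\mathcal I(\theta)=\mathbb E_\theta[\nabla\ell\,\nabla\ell^\top]$ is well defined. Letting $h\to0$ in the identity in (12) shows that, almost everywhere,
$$e^{-G|\theta-\theta^*|}\,\mathcal I(\theta)\preceq\nabla^2L(\theta)\preceq e^{G|\theta-\theta^*|}\,\mathcal I(\theta).$$
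Subgradients of a convex function are continuous at its points of differentiability. Bounded convergence thus gives $\mathcal I(\theta)\to\mathcal I(\theta^*)$ as $\theta\to\theta^*$. If $\mathcal I(\theta^*)\succ0$, this proves (A3), which also makes the minimizer unique. ∎

## 4. Efficiency: Match the exact posterior

Under (A2), the argument just given shows that $\psi_t=\nabla\ell_t(\theta^*)$ exists almost surely. It has mean zero. Put $V=\mathbb E[\psi_t\psi_t^\top]$ and $S_T=\sum_{t<T}\psi_t$.

**Theorem 2 (One-pass Bernstein–von Mises theorem).** *Assume (A1)–(A3). For each of the four rules and every Gaussian prior:*

*(i) $T\Sigma_T\to H^{-1}$ almost surely, and $m_T=\theta^*-H^{-1}S_T/T+o_P(T^{-1/2})$;*

*(ii) $\|q_T-\pi_T\|_{TV}\to0$ in probability;*

*(iii) the regret satisfies*
$$\sum_{t<T}\ell_t(m_t)-\inf_\theta\sum_{t<T}\ell_t(\theta)=\Big(\tfrac12\operatorname{tr}(H^{-1}V)+o_P(1)\Big)\log T.$$

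*Proof.* The proof has three phases. The second follows classical stochastic approximation [16], and the third uses the convexity method of [17, 18]. Write $e_t=m_t-\theta^*$, and define $\gamma_t$ by $m_{t+1}=m_t-\Sigma_t\gamma_t$.

**Phase 1 (Identify the covariance).** We show that, almost surely,
$$\begin{gathered}e_t\to0,\qquad t\Sigma_t\to H^{-1},\\ \mathbb E_t\gamma_t=He_t+o(|e_t|+t^{-1/2}),\qquad\mathbb E_t|\gamma_t-\psi_t|^2\to0.\end{gathered}\tag{13}$$

By (A3) the minimizer is unique, so Theorem 1 gives $e_t\to0$ and $\Sigma_t\to0$. By (A2), (A3) and dominated convergence, $\nabla^2L^{r\Sigma_t}(m_t)\to H$ for each $r>0$. Equations (10) and (11) now show that all eigenvalues of $P_t$ are of order $t$.

In Lemma 1 we thus have $b=O(t^{-1/2})$ and $\mathbb E_t\operatorname{tr}B=O(1/t)$. Also, $\|D(I-D)^{-1}-D\|\le Cb\operatorname{tr}B$. Part (d) gives
$$\mathbb E_tQ_t=\nabla^2L^{\Sigma_t}(m_t)+O(t^{-1/2})\to H,$$
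and (11) implies $P_t/t\to H$.

Since $\gamma_t=P_t^{1/2}g$, part (d) also gives
$$|\gamma_t-\nabla\ell_t^{\Sigma_t}(m_t)|\le C\|P_t\|^{1/2}\,b\operatorname{tr}B.$$
The right side has conditional mean $O(1/t)$. By (2), it is $O(t^{-1/2})$ uniformly in the new observation.

The ratio $|\nabla L(\theta)-H(\theta-\theta^*)|/|\theta-\theta^*|$ is bounded and tends to zero at $\theta^*$. Cauchy–Schwarz then gives $\nabla L^{\Sigma_t}(m_t)=He_t+o(|e_t|+t^{-1/2})$, which proves the third claim. Finally, $\nabla\ell^\Sigma(m,z)\to\nabla\ell(\theta^*,z)$ as $(m,\Sigma)\to(\theta^*,0)$, for almost every $z$. Bounded convergence proves the fourth claim.

**Phase 2 (Linearize the mean).** Put $u_t=te_t$ and $J_t=(t+1)\Sigma_t$. Then
$$u_{t+1}=u_t-H^{-1}\psi_t+\zeta_t+\rho_t,$$
where
$$\rho_t=e_t-J_t\mathbb E_t\gamma_t,\qquad\zeta_t=H^{-1}\psi_t-J_t(\gamma_t-\mathbb E_t\gamma_t).$$
We have $\mathbb E_t\zeta_t=0$. By (13), $\rho_t=o(|u_t|/t+t^{-1/2})$ and $\mathbb E_t|\zeta_t|^2\to0$. Define
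$$N_T=\sum_{t<T}\zeta_t\mathbf 1\{\mathbb E_t|\zeta_t|^2\le1\},\qquad M_T=N_T-H^{-1}S_T.$$
Bounded convergence gives $\mathbb E|N_T|^2=o(T)$, so $\mathbb E|M_T|^2\le CT$. The indicators eventually equal one.

Fix $\varepsilon\in(0,1/4]$. For all sufficiently large $t$, the quantity $w_t=|u_t-M_t|$ satisfies
$$w_{t+1}\le\Big(1+\frac1{4t}\Big)w_t+\varepsilon\Big(\frac{|M_t|}t+\frac1{\sqrt t}\Big).$$
Iterating gives $w_T\le O(T^{1/4})+\varepsilon Y_T$ almost surely, where
$$Y_T=\sum_{1\le t<T}(T/t)^{1/4}\big(|M_t|/t+t^{-1/2}\big).$$
Minkowski's inequality gives $\mathbb EY_T^2\le CT$. As $\varepsilon$ is arbitrary, $r_T=u_T+H^{-1}S_T$ satisfies
$$r_T=o_P(\sqrt T),\qquad\sum_{1\le t<T}|r_t|^2/t^2=o_P(\log T).\tag{14}$$
This proves (i).

**Phase 3 (Compare with batch inference).** Let
$$\Lambda_T(h)=\sum_{t<T}\big[\ell_t(\theta^*+h/\sqrt T)-\ell_t(\theta^*)\big].$$
For fixed $h$, the mean of $\Lambda_T(h)-h\cdot S_T/\sqrt T$ tends to $h^\top Hh/2$. Its variance tends to zero by bounded convergence. Pointwise convergence in probability of convex functions to a finite deterministic limit is uniform on compact sets [17].

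Since $S_T/\sqrt T$ is tight, we can choose $R$ so that $\Lambda_T\ge R$ on $\{|h|=R\}$ with probability arbitrarily close to one for large $T$. On that event, convexity gives $\Lambda_T(h)\ge|h|$ for $|h|\ge R$. It follows that $\inf\Lambda_T=O_P(1)$.

The prior density is bounded, continuous and positive. The local limit and the tail bound therefore show that the law of $\sqrt T(\theta-\theta^*)$ under $\pi_T$ is within $o_P(1)$, in total variation, of
$$\mathcal N(-H^{-1}S_T/\sqrt T,\ H^{-1}).$$
By (i), the same holds under $q_T$. This proves (ii).

For (iii), let $X_T=\sum_{1\le t<T}S_t^\top H^{-1}S_t/t^2$. Its mean is $\operatorname{tr}(H^{-1}V)\log T+O(1)$. For $t\le t'$, the covariance of the two numerators equals $\operatorname{Var}(S_t^\top H^{-1}S_t)=O(t^2)$. Hence $\operatorname{Var}X_T=O(\log T)$. Taylor expansion and (14) give
$$\sum_{t<T}[L(m_t)-L(\theta^*)]=\tfrac12X_T+o_P(\log T).$$
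This sum differs from $\sum_{t<T}[\ell_t(m_t)-\ell_t(\theta^*)]$ by a martingale with predictable variation $O(\sum_{t<T}|e_t|^2)=O_P(\log T)$. That martingale is $O_P(\sqrt{\log T})$. Together with $\inf\Lambda_T=O_P(1)$, this proves (iii). ∎

**Link with Opper's analysis.** In Corollary 1 we have $H=V=\mathcal I(\theta^*)$. Therefore $\sqrt T(m_T-\theta^*)\Rightarrow\mathcal N(0,\mathcal I(\theta^*)^{-1})$, and the regret is $(d/2+o_P(1))\log T$. This is the efficiency predicted in [1, 2], now without assuming convergence or a smooth likelihood.

## 5. Evaluation on specific models

We now apply the results to standard classifiers and test the role of (A2). All statements in this section are analytical.

### 5.1. Logistic regression

Take the logistic loss with bounded covariates and any label distribution for which $L$ has a unique minimizer. The loss is Lipschitz with bounded Hessian. Condition (1) holds because the third derivative of $\log(1+e^{-u})$ is bounded in absolute value by the second.

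If $\nabla^2L(\theta^*)$ were singular, (1) would make $L$ constant on a line through $\theta^*$. So (A1)–(A3) hold. Both theorems apply to all four rules, and in particular the EKF converges and is efficient without the truncation of [8, 9].

### 5.2. Probit regression

The probit loss is not Lipschitz, but its population risk is strongly convex. See [19] for related results on strong log-concavity.

**Corollary 2 (Probit ADF).** *Let the loss be $\chi(YX\cdot\theta)$, where $\chi=-\log\Phi$, $Y\in\{\pm1\}$ and $X$ is bounded. Suppose that*
$$\Gamma=\mathbb E\big[\min_{y=\pm1}\mathbb P(Y=y\mid X)\,XX^\top\big]\succ0.$$
*Then $L$ has a unique minimizer $\theta^*$. From every Gaussian prior, ADF satisfies $m_t\to\theta^*$ almost surely, and (i)–(iii) of Theorem 2 hold.*

*Proof.* Recall that $0<\chi''<1$ and that $\chi''(u)\to1$ as $u\to-\infty$. Thus $\chi''\ge c$ on $(-\infty,0]$. For each $X$, one of the two labels gives a nonpositive margin. Hence $c\Gamma\preceq\nabla^2L\preceq CI$.

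Put $x=YX$, $v=x^\top\Sigma_tx$ and $z=x\cdot m_t/\sqrt{1+v}$. The ADF update is
$$\gamma_t=\frac{\chi'(z)}{\sqrt{1+v}}\,x,\qquad Q_t=\frac{\chi''(z)}{1+v-v\chi''(z)}\,xx^\top.$$
The $Q_t$ are bounded, so (11) holds. The same label argument gives $\mathbb E_tQ_t\succeq c\Gamma$. Therefore $\|\Sigma_t\|=O(1/t)$ almost surely, while $\Sigma_t\succeq cI/(t+1)$. The formula for $\gamma_t$ also gives
$$|\gamma_t-\nabla\ell_t(m_t)|\le C\|\Sigma_t\|(1+|m_t|).$$

Let $\mathcal E_t=L(m_t)-L(\theta^*)$. Smoothness and strong convexity imply
$$\mathbb E_t\mathcal E_{t+1}\le\mathcal E_t+C\|\Sigma_t\|^2(1+\mathcal E_t)-c\,\mathcal E_t/(t+1).$$
Since $\sum_t\|\Sigma_t\|^2<\infty$, the Robbins–Siegmund theorem [20] shows that $\mathcal E_t$ converges and that $\sum_t\mathcal E_t/(t+1)<\infty$ almost surely. Thus $m_t\to\theta^*$.

The update formulas and (11) now give (13), with $H=\nabla^2L(\theta^*)$. Phases 2 and 3 need the losses to be uniformly Lipschitz only on bounded sets, so they apply unchanged. ∎

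In a well-specified probit model, $\Gamma\succ0$ is equivalent to $\mathbb E[XX^\top]\succ0$.

### 5.3. Nonsmooth population risks

A kink of the population risk can trap the filters, even when the risk is smooth near its minimizer.

**Theorem 3 (Collapse to a wrong point).** *There are a dimension $d$, a Gaussian prior and a deterministic loss $\ell_t\equiv L$ satisfying (A1) and (A3), such that ADF, VB and NG all converge to a point mass with excess risk $1/2$.*

*Proof.* Write $\theta=(x,y_1,\dots,y_n)$ with $x\in\mathbb R$ and $y_i\in\mathbb R^4$, and put $\delta=n^{-1/2}$. Let $\eta\sim\mathcal N(0,I_4)$. Choose $a_0>0$ so that the Hessian of $y\mapsto a_0|y|$ has mean $2I_4$ at $y=\eta$. With $\theta^*=(-1,0,\dots,0)$, define
$$L_0(\theta)=\sum_{i=1}^n\big[a_0|y_i|+\delta\max(x,|y_i|)+\delta^2x\big],$$
$$L(\theta)=\max\Big\{L_0(\theta),\ \tfrac12\sqrt{1+|\theta-\theta^*|^2}-1\Big\}.$$
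This function is convex, Lipschitz and coercive. Since $L_0(\theta^*)=-1$, it equals the second branch near $\theta^*$. So $\theta^*$ is its unique minimizer, with value $-1/2$ and Hessian $I/2$. Near the origin $L=L_0$, and $L(0)=0$.

The loss is invariant under orthogonal maps of each $y_i$ and under permutations of the $y_i$. The filters therefore preserve the family of Gaussians with
$$m=(\alpha\sigma,0),\qquad\Sigma=\sigma^2\operatorname{diag}(\delta\lambda,\ I_{4n}).$$
Let $p(\alpha)=\mathbb P(|\eta|\le\alpha)$ and $j(\alpha)=\mathbb E[\max(\alpha,|\eta|)(\eta_1^2-1)]$. For a scalar standard Gaussian $\xi$, put
$$p_\delta=\delta+\mathbb E\,p(\alpha+\sqrt{\delta\lambda}\,\xi),\qquad h_\delta=2+\delta\,\mathbb E\,j(\alpha+\sqrt{\delta\lambda}\,\xi).$$
Direct differentiation at $m$ gives
$$\partial_xL_0^\Sigma=n\delta\,p_\delta,\qquad\partial_x^2L_0^\Sigma=\frac{n\delta}{\sigma}\,\partial_\alpha p_\delta,\qquad\nabla^2_{y_i}L_0^\Sigma=\frac{h_\delta}{\sigma}I_4.$$

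Fix $n$, and let $(\alpha,\lambda)$ range over a compact subset of $(0,\infty)^2$. Replacing $L_0$ by $L$ changes these derivatives by amounts exponentially small in $\sigma^{-2}$. By (2), the error in Lemma 1(d) is $O(\sigma^2)$. Using $n\delta^2=1$, one update by any of the three rules gives, uniformly,
$$\log\sigma'=\log\sigma-\tfrac12\sigma h_\delta+O(\sigma^2),\qquad(\alpha',\lambda')=(\alpha,\lambda)+\sigma\,\Xi_\delta+O(\sigma^2),\tag{15}$$
where
$$\Xi_\delta=\big(\tfrac12\alpha h_\delta-\lambda p_\delta,\ \ \lambda(h_\delta-\lambda\,\partial_\alpha p_\delta)\big).$$
As $\delta\to0$, this field converges uniformly on compact sets to $\Xi_0=(\alpha-\lambda p,\ \lambda(2-\lambda p'))$.

Let $E(\alpha)=\alpha p'(\alpha)/p(\alpha)$. Since $p'(\alpha)\propto\alpha^3e^{-\alpha^2/2}$,
$$\frac1{E(\alpha)}=\int_0^1u^3e^{\alpha^2(1-u^2)/2}\,du.$$
Thus $E$ decreases from $4$ to $0$, with $E'<0$. Choose $\alpha_*$ with $E(\alpha_*)=2$, and set $\lambda_*=\alpha_*/p(\alpha_*)$. Then $\Xi_0$ vanishes at $(\alpha_*,\lambda_*)$, and its Jacobian there is
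$$\begin{pmatrix}-1&-p\\-\lambda_*^2p''&-2\end{pmatrix}.$$
The trace is $-3$, and the determinant is $2-\alpha_*^2p''/p=-\alpha_*E'(\alpha_*)>0$. Both eigenvalues therefore have negative real part.

Consequently, there is a positive definite quadratic form $\Psi$, centered at $(\alpha_*,\lambda_*)$, such that $\{\Psi\le1\}\subset(0,\infty)^2$ and $\nabla\Psi\cdot\Xi_0<0$ on $\{1/2\le\Psi\le1\}$. Fix $n$ so large that $\nabla\Psi\cdot\Xi_\delta\le-c$ on this shell and $h_\delta\ge1$ on $\{\Psi\le1\}$.

For sufficiently small $\sigma$, (15) decreases $\Psi$ on the shell and changes it by $O(\sigma)$ on $\{\Psi\le1/2\}$. It thus preserves $\{\Psi\le1\}$, and it gives $\log\sigma'\le\log\sigma-\sigma/4$. Start at $(\alpha_*,\lambda_*)$ with such a $\sigma$. Then $(\alpha_t,\lambda_t)$ stays bounded and $\sigma_t\to0$. Hence $q_t$ converges to the point mass at the origin, where the excess risk is $1/2$. ∎

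In this example the regret is linear, although the exact posterior concentrates at $\theta^*$. By affine equivariance, the prior can be taken to be $\mathcal N(0,I)$. Corollary 1 shows that this failure cannot occur in an identifiable, well-specified model with a concave Lipschitz log-likelihood.

Our convergence guarantees are asymptotic. We do not bound the length of the initial transient, and we do not cover unbounded covariates or general non-Lipschitz likelihoods.

## References

[1] M. Opper, "On-line versus off-line learning from random examples: General results," *Physical Review Letters*, vol. 77, 1996.

[2] M. Opper, "A Bayesian approach to on-line learning," in *On-line Learning in Neural Networks*, Cambridge University Press, 1998.

[3] R. Herbrich, T. Minka, and T. Graepel, "TrueSkill: A Bayesian skill rating system," in *NIPS*, 2006.

[4] T. Graepel, J. Quiñonero Candela, T. Borchert, and R. Herbrich, "Web-scale Bayesian click-through rate prediction for sponsored search advertising in Microsoft's Bing search engine," in *ICML*, 2010.

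[5] T. Broderick, N. Boyd, A. Wibisono, A. C. Wilson, and M. I. Jordan, "Streaming variational Bayes," in *NIPS*, 2013.

[6] M. Lambert, S. Bonnabel, and F. Bach, "The recursive variational Gaussian approximation (R-VGA)," *Statistics and Computing*, vol. 32, 2022.

[7] M. Jones, P. Chang, and K. Murphy, "Bayesian online natural gradient (BONG)," in *NeurIPS*, 2024.

[8] B. Bercu, A. Godichon, and B. Portier, "An efficient stochastic Newton algorithm for parameter estimation in logistic regressions," *SIAM Journal on Control and Optimization*, vol. 58, 2020.

[9] J. de Vilmarest and O. Wintenberger, "Stochastic online optimization using Kalman recursion," *Journal of Machine Learning Research*, vol. 22, 2021.

[10] J. Lee, J. Choi, and M. Chae, "Online Bernstein–von Mises theorem," arXiv preprint, 2025.

[11] B.-E. Chérief-Abdellatif, P. Alquier, and M. E. Khan, "A generalization bound for online variational inference," in *ACML*, 2019.

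[12] I. Ohn, "Fast rates in Bayesian online learning with approximate posteriors," arXiv:2608.25706, 2026.

[13] G. Dehaene and S. Barthelmé, "Expectation propagation in the large data limit," *Journal of the Royal Statistical Society, Series B*, vol. 80, 2018.

[14] D. Bakry and M. Ledoux, "Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator," *Inventiones Mathematicae*, vol. 123, 1996.

[15] D. Cordero-Erausquin, M. Fradelizi, and B. Maurey, "The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems," *Journal of Functional Analysis*, vol. 214, 2004.

[16] V. Fabian, "On asymptotic normality in stochastic approximation," *Annals of Mathematical Statistics*, vol. 39, 1968.

[17] D. Pollard, "Asymptotics for least absolute deviation regression estimators," *Econometric Theory*, vol. 7, 1991.

[18] N. L. Hjort and D. Pollard, "Asymptotics for minimisers of convex processes," technical report, 1993, arXiv:1107.3806.

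[19] M. Chak, Z. F. Rico, and G. Zanella, "Strong log-concavity in probit regression," arXiv:2605.31218, 2026.

[20] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*, Academic Press, 1971.
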